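# Short Proofs of Some Asymptotics for Geostatistical Model Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Zhang, Huang and Ing stated three theorems on the generalized information criterion for Gaussian geostatistical regression with known covariance and a fixed number of variables. We give short, self-contained proofs of all three. The main one concerns $n$ equally spaced noisy observations on $[0,n^\delta]$, $0\le\delta\le1$, where the variables and the spatial error are independent Gaussian processes with exponential covariances. It says that the true model, if it is a candidate, is selected consistently whenever the penalty diverges and is $o(n^{(1+\delta)/2})$. Our proof applies the Cauchy–Schwarz inequality to a single piecewise constant vector, and needs no matrix factorization or trace expansion.*

**Keywords.** *Asymptotic efficiency; Consistency; Exponential covariance; Fixed-domain asymptotics; Variable selection.*

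## 1 Geostatistical Regression Models

Let $\boldsymbol Z=(Z(\boldsymbol s_1),\ldots,Z(\boldsymbol s_n))'$ be observed at sites in $D\subset\mathbb R^d$, and let $\boldsymbol x_j\in\mathbb R^n$ hold the values of the $j$th explanatory variable at those sites. Following Zhang, Huang and Ing [12], we assume that

$$\boldsymbol Z=\boldsymbol\mu+\boldsymbol\eta+\boldsymbol\varepsilon,\qquad \boldsymbol\mu=\beta_0\boldsymbol 1+\sum_{j=1}^p\beta_j\boldsymbol x_j. \tag{1}$$

Here $\boldsymbol\eta\sim N(\boldsymbol 0,\boldsymbol K_\eta)$ is sampled from a spatial process, and $\boldsymbol\varepsilon\sim N(\boldsymbol 0,\sigma_\varepsilon^2\boldsymbol I)$ is independent measurement error. The matrix $\boldsymbol\Sigma=\boldsymbol K_\eta+\sigma_\varepsilon^2\boldsymbol I$ is known and positive definite. Neither $p$ nor the coefficients depend on $n$.

A model is a set $\alpha\subset\{1,\ldots,p\}$, of size $p_\alpha$, and its design matrix $\boldsymbol X_\alpha$ has columns $\boldsymbol 1$ and $\boldsymbol x_j$, $j\in\alpha$. The true model is $\alpha^c=\{j\ge1:\beta_j\ne0\}$. Given a nonempty family $\mathcal A$ of candidates, the correct ones form $\mathcal A^c=\{\alpha\in\mathcal A:\alpha^c\subset\alpha\}$. As is implicit in [12], we take $\alpha^c\in\mathcal A$ whenever $\mathcal A^c\neq\emptyset$. A minimum over an empty set is $+\infty$, and all limits are taken as $n\to\infty$.

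## 2 Generalized Information Criterion

Write $\|\boldsymbol v\|^2=\boldsymbol v'\boldsymbol\Sigma^{-1}\boldsymbol v$, and let $\boldsymbol P_\alpha$ be the projection onto the column space of $\boldsymbol X_\alpha$ that is orthogonal for this norm. Maximum likelihood under model $\alpha$ estimates $\boldsymbol\mu$ by $\boldsymbol P_\alpha\boldsymbol Z$. The Kullback–Leibler loss and the generalized information criterion (GIC) [7] are

$$L(\alpha)=\tfrac12\|\boldsymbol P_\alpha\boldsymbol Z-\boldsymbol\mu\|^2,\qquad \mathrm{GIC}_\lambda(\alpha)=\|\boldsymbol Z-\boldsymbol P_\alpha\boldsymbol Z\|^2+\lambda p_\alpha,$$

where $\lambda>0$. The choice $\lambda=2$ gives AIC [1], and $\lambda=\log n$ gives BIC [9]. Let $\hat\alpha_\lambda$ be any minimizer of $\mathrm{GIC}_\lambda$ over $\mathcal A$.

The theorems below are those of [12], with the same numbering. In the first two, the variables are nonrandom.

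**Theorem 1** *Assume that $\min_{\alpha\in\mathcal A\setminus\mathcal A^c}E(L(\alpha))\to\infty$.*

*(i) When $\mathcal A^c=\emptyset$, we have $L(\hat\alpha_2)/\min_{\alpha\in\mathcal A}L(\alpha)\xrightarrow{p}1$.*

*(ii) When $\mathcal A^c=\{\alpha^c\}$, we have $P(\hat\alpha_2=\alpha^c)\to1$.*

A diverging penalty also separates several correct models from one another.

**Theorem 2** *Assume that $\lambda\to\infty$ and $\min_{\alpha\in\mathcal A\setminus\mathcal A^c}E(L(\alpha))/\lambda\to\infty$. Then $L(\hat\alpha_\lambda)/\min_{\alpha\in\mathcal A}L(\alpha)\xrightarrow{p}1$. When $\mathcal A^c\ne\emptyset$, we also have $P(\hat\alpha_\lambda=\alpha^c)\to1$.*

For the main theorem, fix $0\le\delta\le1$ and take the sites $s_t=tn^{\delta-1}$, $t=1,\ldots,n$, in $[0,n^\delta]$. The domain is fixed if $\delta=0$ and grows otherwise. Let $\eta(\cdot),x_1(\cdot),\ldots,x_p(\cdot)$ be zero-mean Gaussian processes, independent of each other and of $\boldsymbol\varepsilon$, with

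$$\mathrm{cov}(\eta(s),\eta(s'))=\sigma_\eta^2e^{-\kappa_\eta|s-s'|},\qquad \mathrm{cov}(x_j(s),x_j(s'))=\sigma_j^2e^{-\kappa_j|s-s'|}.$$

All these parameters, and $\sigma_\varepsilon^2$, are fixed and positive.

**Theorem 3** *In this setting, assume that $\mathcal A^c\ne\emptyset$, $\lambda\to\infty$ and $\lambda=o(n^{(1+\delta)/2})$. Then $P(\hat\alpha_\lambda=\alpha^c)\to1$.*

**Corollary 1** *In the same setting, assume that $\mathcal A^c\ne\emptyset$ and that some candidate has fewer variables than $\alpha^c$. If $\lambda/n^{(1+\delta)/2}\to\infty$, then $P(\hat\alpha_\lambda=\alpha^c)\to0$. In particular, for $0\le\delta_1<\delta_2\le1$ and $\lambda=n^{(2+\delta_1+\delta_2)/4}$, this probability tends to $0$ when $\delta=\delta_1$ and to $1$ when $\delta=\delta_2$.*

For $\delta=\delta_1$, the corollary in [12] asserts only that the upper limit is below $1$. It omits the hypothesis of a smaller candidate, without which that assertion is false (see Remark 1).

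The statements in [12] come without proofs. The closest published proofs we know are those of Chang, Huang and Ing [3, 4]; see also the thesis [2], whose text we have not seen. In [3], GIC is analyzed through uniform expansions and moment bounds for quadratic forms. The exponential model, with $\delta<1$, is handled in [4, Lemmas 4.1–4.6] by a modified Cholesky decomposition of $\boldsymbol\Sigma^{-1}$ and a series of trace expansions. Those papers also allow estimated covariance parameters and a growing $p$, which we do not. For Theorem 3, we replace the matrix calculations by one inequality on a subspace (Lemma 2) and one test vector in that subspace. No estimate of the cross terms $\boldsymbol x_j'\boldsymbol\Sigma^{-1}\boldsymbol x_k$ is needed, and all $\delta\in[0,1]$ are treated together.

The individual ideas have precedents. After whitening, Theorems 1 and 2 are linear regression results of the kind proved by Nishii [7] and Shao [10], and Lemma 1 is a deterministic form of the usual argument. Comparing covariances through spectral densities is standard [11]. The order $n^{1/2}$ for $\delta=0$ appears in Chen, Simpson and Ying [5], and the upper bound on the bias that we reprove for Corollary 1 is essentially [4, Corollary 2.2]. Datta and Stein [6] use local averages to suppress measurement error when estimating a slope. Conditioning on all columns but one, and testing that column against vectors orthogonal to the rest, is familiar from random matrix theory [8].

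## 3 Proofs

### 3.1 Proofs of Theorems 1 and 2

Let $\boldsymbol P$ be the projection for the full model $\{1,\ldots,p\}$, and put

$$\boldsymbol g=\boldsymbol P(\boldsymbol Z-\boldsymbol\mu),\qquad G=\|\boldsymbol g\|,\qquad B_\alpha=\|\boldsymbol\mu-\boldsymbol P_\alpha\boldsymbol\mu\|,\qquad B=\min_{\alpha\in\mathcal A\setminus\mathcal A^c}B_\alpha .$$

Given the variables, $G^2$ is chi-squared with at most $p+1$ degrees of freedom, so $G=O_p(1)$. Also $B_\alpha=0$ for $\alpha\in\mathcal A^c$. By Pythagoras' theorem,

$$2L(\alpha)=B_\alpha^2+\|\boldsymbol P_\alpha\boldsymbol g\|^2,\qquad \mathrm{GIC}_\lambda(\alpha)=\|\boldsymbol Z-\boldsymbol P\boldsymbol Z\|^2+R_\alpha^2+\lambda p_\alpha, \tag{2}$$

where $R_\alpha=\|(\boldsymbol I-\boldsymbol P_\alpha)(\boldsymbol\mu+\boldsymbol g)\|$ satisfies $|R_\alpha-B_\alpha|\le G$. Write $\hat\alpha=\hat\alpha_\lambda$. Since $\hat\alpha$ minimizes GIC, every $\alpha\in\mathcal A$ satisfies

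$$R_{\hat\alpha}^2+\lambda(p_{\hat\alpha}-p_\alpha)\le R_\alpha^2, \tag{3}$$

and hence

$$B_{\hat\alpha}\le B_\alpha+2G+\sqrt{\lambda p}. \tag{4}$$

**Lemma 1** *Let $\mathcal A^c\ne\emptyset$ and $B>2G+\sqrt{\lambda p}$. Then $\hat\alpha\in\mathcal A^c$. If also $\lambda>G^2$, then $\hat\alpha=\alpha^c$.*

*Proof.* Take $\alpha=\alpha^c$. By (4), $B_{\hat\alpha}<B$, so $\hat\alpha$ is correct. If $\hat\alpha\ne\alpha^c$, then $p_{\hat\alpha}\ge p_{\alpha^c}+1$, and (3) gives $\lambda\le R_{\alpha^c}^2\le G^2$. ∎

*Proof of Theorems 1 and 2.* By (2), $2E(L(\alpha))\le B_\alpha^2+p+1$. The hypothesis of either theorem, with $\lambda=2$ in Theorem 1, therefore gives $(G+\sqrt{\lambda p})/B\xrightarrow{p}0$.

Suppose first that $\mathcal A^c=\emptyset$, and let $\alpha^*$ minimize $L$ over $\mathcal A$. By (2) and (4),

$$1\le\Big(\frac{L(\hat\alpha)}{L(\alpha^*)}\Big)^{1/2}\le\frac{B_{\hat\alpha}+G}{B_{\alpha^*}}\le1+\frac{3G+\sqrt{\lambda p}}{B}\xrightarrow{p}1 .$$

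Now suppose that $\mathcal A^c\ne\emptyset$. Lemma 1 gives $P(\hat\alpha=\alpha^c)\to1$ if $\mathcal A^c=\{\alpha^c\}$ or if $\lambda\to\infty$. Moreover, $2L(\alpha^c)=\|\boldsymbol P_{\alpha^c}\boldsymbol g\|^2$ is at most $2L(\alpha)$ for every correct $\alpha$, by nesting, and is at most $G^2$. For every incorrect $\alpha$ we have $2L(\alpha)\ge B^2$. Thus $\alpha^c$ minimizes $L$ on the event $\{G<B\}$, whose probability tends to one. This gives the loss ratio in Theorem 2. ∎

### 3.2 Proof of Theorem 3

Let $\boldsymbol K_j=\mathrm{var}(\boldsymbol x_j)$, and set

$$h=n^{\delta-1},\qquad N=n\sqrt h=n^{(1+\delta)/2},\qquad b=\lceil h^{-1/2}\rceil,\qquad \ell=bh,\qquad m=\lfloor n/b\rfloor .$$

Since $h\le1$, we have $b\ell\ge1$, $\ell\le2\sqrt h\le2$ and $N/2-1\le m\le N$. Cut the first $mb$ indices into $m$ consecutive blocks of size $b$. Let $V\subset\mathbb R^n$ be the $m$-dimensional space of vectors that are constant on each block and vanish on the remaining indices.

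**Lemma 2** *There is a constant $C$, not depending on $n$, such that $\boldsymbol w'\boldsymbol\Sigma\boldsymbol w\le C\,\boldsymbol w'\boldsymbol K_j\boldsymbol w$ for all $\boldsymbol w\in V$ and $1\le j\le p$.*

*Proof.* The Fourier representation of $e^{-\kappa|s|}$ gives, for every $\boldsymbol w\in\mathbb R^n$,

$$\boldsymbol w'\boldsymbol K_j\boldsymbol w=\int_{\mathbb R}\Big|\sum_{t=1}^nw_te^{\mathrm i\omega th}\Big|^2f_j(\omega)\,d\omega,\qquad f_j(\omega)=\frac{\sigma_j^2\kappa_j}{\pi(\kappa_j^2+\omega^2)}, \tag{5}$$

and likewise for $\boldsymbol K_\eta$ and $f_\eta$. The ratio $f_\eta/f_j$ is bounded, so $\boldsymbol w'\boldsymbol K_\eta\boldsymbol w$ is at most a constant times $\boldsymbol w'\boldsymbol K_j\boldsymbol w$. It remains to bound $\boldsymbol w'\boldsymbol w$ in the same way.

Let $\boldsymbol w\in V$ have block values $a_1,\ldots,a_m$, so that $\boldsymbol w'\boldsymbol w=b\sum_k a_k^2$. For $0<|\omega|\le\pi/\ell$, summing a geometric series within each block gives

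$$\Big|\sum_tw_te^{\mathrm i\omega th}\Big|=\Big|\frac{\sin(\omega\ell/2)}{\sin(\omega h/2)}\Big|\,\Big|\sum_ka_ke^{\mathrm i\omega k\ell}\Big|\ge\frac{2b}{\pi}\Big|\sum_ka_ke^{\mathrm i\omega k\ell}\Big| ,$$

since $2u/\pi\le\sin u\le u$ on $[0,\pi/2]$. On the same range, $\ell\le2$ gives $f_j(\omega)\ge c_j\ell^2$, with $c_j=\sigma_j^2\kappa_j/\{\pi(4\kappa_j^2+\pi^2)\}$. Restricting (5) to this range and using Parseval's identity, we obtain

$$\boldsymbol w'\boldsymbol K_j\boldsymbol w\ge c_j\ell^2\cdot\frac{4b^2}{\pi^2}\cdot\frac{2\pi}{\ell}\sum_ka_k^2=\frac{8c_j}{\pi}\,b\ell\;\boldsymbol w'\boldsymbol w\ge\frac{8c_j}{\pi}\,\boldsymbol w'\boldsymbol w. \qquad ∎$$

*Proof of Theorem 3.* Take $n$ so large that $r=m-p\ge1$. Fix an incorrect candidate $\alpha$ and an index $j\in\alpha^c\setminus\alpha$, and condition on all $\boldsymbol x_k$ with $k\ne j$. The $p$ linear constraints

$$\boldsymbol w'\boldsymbol 1=0,\qquad \boldsymbol w'\boldsymbol x_k=0\quad(k\ne j)$$

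define a subspace of $V$ of dimension at least $r$. By Lemma 2, $\boldsymbol K_j$ is positive definite on $V$, so we can choose $\boldsymbol w_1,\ldots,\boldsymbol w_r$ in this subspace that are orthonormal with respect to $\boldsymbol K_j$. Since $\boldsymbol x_j$ is independent of the other variables, the numbers $\xi_i=\boldsymbol w_i'\boldsymbol x_j$ are conditionally independent and standard normal. Put

$$\boldsymbol w=\sum_{i=1}^r\xi_i\boldsymbol w_i,\qquad Q=\sum_{i=1}^r\xi_i^2\sim\chi^2_r .$$

Then $\boldsymbol w'\boldsymbol x_j=\boldsymbol w'\boldsymbol K_j\boldsymbol w=Q$. Because $j\notin\alpha$, the constraints give $\boldsymbol w'(\boldsymbol\mu-\boldsymbol P_\alpha\boldsymbol\mu)=\beta_jQ$. By the Cauchy–Schwarz inequality and Lemma 2,

$$\beta_j^2Q^2\le(\boldsymbol w'\boldsymbol\Sigma\boldsymbol w)\,B_\alpha^2\le CQB_\alpha^2 .$$

Thus $B_\alpha^2\ge\beta_j^2Q/C$. Chebyshev's inequality now gives, conditionally and hence unconditionally,

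$$P\{B_\alpha^2<\beta_j^2r/(2C)\}\le P(\chi_r^2<r/2)\le8/r .$$

There are at most $2^p$ candidates, and $r\ge N/2-p-1$. So for some constant $c>0$,

$$P(B^2\ge cN)\to1. \tag{6}$$

Since $G=O_p(1)$, $\lambda\to\infty$ and $\lambda=o(N)$, both inequalities required in Lemma 1 hold with probability tending to one. ∎

### 3.3 Proof of Corollary 1

Let $\alpha\in\mathcal A$ have $p_\alpha<p_{\alpha^c}$. On the event $\{\hat\alpha=\alpha^c\}$, inequality (3) gives $\lambda\le(B_\alpha+G)^2$. For the first assertion, it therefore suffices to show that $E(B_\alpha^2)=O(N)$.

Every model contains the intercept, and the ratios $f_j/f_\eta$ are bounded. Hence by (5), for some constant $C'$,

$$E(B_\alpha^2)\le E\|\boldsymbol\mu-\beta_0\boldsymbol 1\|^2=\sum_{j=1}^p\beta_j^2\,\mathrm{tr}(\boldsymbol\Sigma^{-1}\boldsymbol K_j)\le C'\,\mathrm{tr}(\boldsymbol M),$$

where $\boldsymbol M=(\boldsymbol K_\eta+\sigma_\varepsilon^2\boldsymbol I)^{-1}\boldsymbol K_\eta$. This matrix is symmetric, and is at most both $\boldsymbol I$ and $\boldsymbol K_\eta/\sigma_\varepsilon^2$ in the positive semidefinite order. Let $\boldsymbol\Pi$ be the Euclidean projection onto $V$, and let $|\cdot|$ be the Euclidean norm. Then

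$$\mathrm{tr}(\boldsymbol M)=\mathrm{tr}(\boldsymbol\Pi\boldsymbol M)+\mathrm{tr}((\boldsymbol I-\boldsymbol\Pi)\boldsymbol M)\le m+\sigma_\varepsilon^{-2}E|\boldsymbol\eta-\boldsymbol\Pi\boldsymbol\eta|^2 .$$

Compare $\boldsymbol\Pi\boldsymbol\eta$ with the element of $V$ that repeats, on each block, the first value of $\boldsymbol\eta$ in that block. We have $E(\eta(s)-\eta(s'))^2\le2\sigma_\eta^2\kappa_\eta|s-s'|$, and fewer than $b$ indices lie outside the blocks. Therefore

$$E|\boldsymbol\eta-\boldsymbol\Pi\boldsymbol\eta|^2\le2\sigma_\eta^2\kappa_\eta n\ell+\sigma_\eta^2b .$$

Each of $m$, $n\ell$ and $b$ is at most $2N$, which proves the first assertion. The second follows from the first and Theorem 3, because $(1+\delta_1)/2<(2+\delta_1+\delta_2)/4<(1+\delta_2)/2$. ∎

**Remark 1** Corollary 1 needs a smaller candidate. If there is none, then (3) with $\alpha=\alpha^c$ gives $R_{\hat\alpha}\le G$, and so $B_{\hat\alpha}\le2G$. By (6), $\hat\alpha$ is then correct with probability tending to one. The last step in the proof of Lemma 1 shows that $P(\hat\alpha=\alpha^c)\to1$ for every diverging $\lambda$, however fast it grows.

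**Remark 2** Theorem 2 needs both that $p$ is fixed and that $\alpha^c\in\mathcal A$ whenever $\mathcal A^c\ne\emptyset$. Let $\alpha^c=\emptyset$, and let $\boldsymbol 1,\boldsymbol x_1,\ldots,\boldsymbol x_p$ be orthogonal for $\|\cdot\|$. If $\mathcal A=\{\{1\},\{2\}\}$, then GIC always selects the model with the larger loss, and the loss ratio has a fixed nondegenerate distribution. If instead $p=n-1$ and $\mathcal A=\{\emptyset,\{1\},\ldots,\{p\}\}$, then BIC overfits with probability tending to one, because the maximum of $n-1$ independent $\chi_1^2$ variables is asymptotic to $2\log n$.

## References

[1] Akaike, H. (1973). Information theory and an extension of the maximum likelihood principle. *Second International Symposium on Information Theory* (B. N. Petrov and F. Csáki, eds.), Akadémiai Kiadó, Budapest, 267–281.

[2] Chang, C.-H. (2010). *Asymptotic Theory for Geostatistical Model Selection*. Thesis, Institute of Statistics, National Chiao Tung University.

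[3] Chang, C.-H., Huang, H.-C. and Ing, C.-K. (2014). Asymptotic theory of generalized information criterion for geostatistical regression model selection. *The Annals of Statistics* **42**, 2441–2468.

[4] Chang, C.-H., Huang, H.-C. and Ing, C.-K. (2017). Mixed domain asymptotics for a stochastic process model with time trend and measurement error. *Bernoulli* **23**, 159–190.

[5] Chen, H.-S., Simpson, D. G. and Ying, Z. (2000). Infill asymptotics for a stochastic process model with measurement error. *Statistica Sinica* **10**, 141–156.

[6] Datta, A. and Stein, M. L. (2025). Consistent infill estimability of the regression slope between Gaussian random fields under spatial confounding. arXiv:2506.09267.

[7] Nishii, R. (1984). Asymptotic properties of criteria for selection of variables in multiple regression. *The Annals of Statistics* **12**, 758–765.

[8] Rudelson, M. and Vershynin, R. (2008). The Littlewood–Offord problem and invertibility of random matrices. *Advances in Mathematics* **218**, 600–633.

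[9] Schwarz, G. (1978). Estimating the dimension of a model. *The Annals of Statistics* **6**, 461–464.

[10] Shao, J. (1997). An asymptotic theory for linear model selection. *Statistica Sinica* **7**, 221–264.

[11] Stein, M. L. (1999). *Interpolation of Spatial Data: Some Theory for Kriging*. Springer, New York.

[12] Zhang, Z.-H., Huang, H.-C. and Ing, C.-K. (2010). Some asymptotics for geostatistical model selection. *International Workshop on Spatio-Temporal Modelling*, Santiago de Compostela.
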